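\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{EA-PCA: A Universal Spectral Gap for Local PCA on Image Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of intrinsic dimension are routinely applied to images. Yet a family of images whose edges move is not differentiable, so it has neither a tangent plane nor a quadratic approximation against which to calibrate. Nearest-neighbor estimators count twice every parameter that moves an edge. We prove that local PCA with Gaussian weights nevertheless finds the true number $d$ of parameters. In units where a flat manifold has eigenvalue 1, and as the bandwidth shrinks, $d$ eigenvalues are at least $1/2$ and all others are below $0.383$. These constants do not depend on $d$, on the scene, or on the ratio of optical blur to bandwidth. For sharp images, the spectrum also separates parameters of pose from parameters of shading. The proof rests on two dimension-free variance inequalities for sums of ridge functions.
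\end{abstract}

\section{Introduction}

The standard illustration of the manifold hypothesis is a collection of photographs of one object, taken under varying pose and lighting. The number $d$ of parameters being varied is the intrinsic dimension (ID) that an estimator is expected to return. Collections of this kind are common benchmarks \cite{LB,GO}, and the same estimators are then used to measure the complexity of large image datasets \cite{Pope}.

The theory of these estimators assumes a smooth manifold. The nearest-neighbor estimators of \cite{LB,Facco} and the local PCA of \cite{Lim} are calibrated on a flat ball. Gilbert and O'Neill \cite{GO} proposed calibrating on a better local model, and their estimator CA-PCA uses a quadratic embedding. Later work fits the quadratic directly \cite{Bi}. The guarantees we know of for a gap in the local spectrum, such as \cite{Little,Lim,Choi,CLY}, all rely on the data being close to a $d$-plane at the scale in use.

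Photographs are not close to a plane at small scales. When an edge moves by $t$, the image changes by a fixed amount on a strip of width $t$, and so it moves by about $\sqrt t$ in $L^2$. This was observed by Donoho and Grimes \cite{DG} and by Wakin, Donoho, Choi, and Baraniuk \cite{Wakin}. The local covariance then has infinitely many nonzero eigenvalues, all scaling in the same way as the neighborhood shrinks. Zooming in does not separate signal from curvature. It is thus not surprising that the experiments of \cite{GO} run into difficulty on photographs of a rotating airplane, where CA-PCA misses the dimension of the three-parameter family.

We apply the principle of \cite{GO} to this setting and calibrate on the local model that edges actually produce. There is no single such model. For sharp images it depends on a norm on $\R^d$ which is determined by the scene, and its spectrum has no closed form. \textit{Our main result is that all of these models, in every dimension, share one spectral gap: exactly $d$ eigenvalues are at least $1/2$, and the rest are below $0.383$.} Counting eigenvalues above a fixed threshold therefore recovers $d$. We call the resulting estimator edge-adjusted PCA (EA-PCA).

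EA-PCA needs only the distances between images. It does not need to know which parameters move edges, or how sharp the edges are. Blurring, the remedy of \cite{DG,Wakin}, makes the manifold smooth, but the classical theory then applies only to neighborhoods in which edges move much less than the width of the blur. Our gap holds in that regime, in the sharp regime, and throughout the transition between them. As far as we know, it is the first guarantee for local PCA on manifolds without tangent planes. Nearest-neighbor estimators behave differently. They measure pointwise dimension (see \cite{SR}), which for sharp images counts each pose parameter twice.

The proof uses the representation of $e^{-|t|}$ as a mixture of Gaussians. This is a standard tool for sections of the cross-polytope \cite{ENT,NT}. Eskenazis, Nayar, and Tkocz \cite{ENT} used it to prove correlation inequalities, and Barthe and Klartag \cite{BK} applied it to odd functions in order to bound Poincar\'e constants up to logarithmic factors. A gap at $d$ allows no such loss, and even requires good numerical constants. These are supplied by Propositions \ref{prop:odd} and \ref{prop:even}, which we believe to be new.

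Section \ref{sec:background} describes the estimator's input and the model for images. Section \ref{sec:main} states the results, gives the algorithm, and proves the gap. Examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:conclusion} discusses what remains open. The longer calculations are collected in Appendix \ref{sec:appendix}.

\section{Background and Problem Setup}\label{sec:background}

Throughout, $Z$ and $Z'$ are standard normal variables, $\varphi_\eps$ is the centered Gaussian density with variance $\eps^2$ in each coordinate, and $\varphi=\varphi_1$. Convolution with $\varphi_0$ is the identity. Eigenvalues are listed in decreasing order.

Let $\mathcal M$ be a compact $d$-dimensional manifold of parameters, possibly with boundary. Let $y\mapsto I_y\in L^2(\R^m)$ be a continuous, injective family of images. We observe the blurred images $I^\beta_y=I_y*\varphi_\beta$, where $\beta\ge0$, at a base point $y_0$ and at $n$ independent random parameters. Their law is assumed to have a continuous positive density near $y_0$.

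\begin{definition}
An interior point $y_0$ is \emph{regular} if there are coordinates $y=(x,z)\in\R^{d_1}\times\R^{d_0}$ centered at $y_0$ in which
\[
I_{(x,z)}(u)=a_{S(x,u)}(x,z,u),\qquad S(x,u)=\{l:\phi_l(x,u)>0\}.
\]
Here $\phi_1,\dots,\phi_L$ and the $a_S$ are smooth, the $a_S$ vanish for $u$ outside a fixed ball, and the following hold.
\begin{enumerate}
\item On each edge $\Gamma_l=\{u:\phi_l(0,u)=0\}$ we have $\nabla_u\phi_l\ne0$. Distinct edges meet in sets of zero surface measure.
\item Let $J$ be the jump of $I_{y_0}$ across $\Gamma=\bigcup_l\Gamma_l$, and let $v=-\nabla_x\phi_l/|\nabla_u\phi_l|$ be the normal velocity of $\Gamma_l$. Then $\int_\Gamma J^2|v\cdot x|>0$ for all $x\neq0$.
\item The derivative $B=\partial_zI_{y_0}:\R^{d_0}\to L^2(\R^m)$ is injective.
\end{enumerate}
\end{definition}

Thus $d=d_1+d_0$, where $d_1$ parameters of pose move visible edges and $d_0$ parameters of shading do not. Corners and occlusions are allowed.

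For a bandwidth $r>0$, we give the parameter $y$ the weight
\[
w(y)=\exp\big(-\|I^\beta_y-I^\beta_{y_0}\|^2/2r^2\big).
\]
Let $\Sigma_r$ be the covariance operator of $I_y^\beta/r$ under the sampling law reweighted by $w$. For Lebesgue measure on a $d$-plane, its eigenvalues would be $(1,\dots,1,0,\dots)$, with $d$ ones. The operator $\Sigma_r$ is also the Jacobian, at the base image, of the optimal denoiser for Gaussian noise of size $r$. It therefore underlies the Hessian-based estimators of \cite{CLY,Osada} as well.

The spectrum of a covariance operator can be read from distances. Let $\Phi$ map $\R^d$ into a Hilbert space and let $X$ have density $\rho$. As in classical multidimensional scaling, the covariance of $\Phi(X)$ has the same nonzero eigenvalues as the operator
\begin{equation}\label{eq:mds}
-\Pi T\Pi\quad\text{on }L^2(\R^d),\qquad T(x,x')=\tfrac12\|\Phi(x)-\Phi(x')\|^2\sqrt{\rho(x)\rho(x')},
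\end{equation}
where $\Pi$ projects onto the orthogonal complement of $\sqrt\rho$. By Weyl's inequality, replacing $(\rho,T)$ by $(\tilde\rho,\tilde T)$ moves each eigenvalue by at most
\begin{equation}\label{eq:weyl}
\|T-\tilde T\|_{L^2}+4\|T\|_{L^2}\big\|\sqrt\rho-\sqrt{\tilde\rho}\big\|_{L^2}.
\end{equation}

\section{Main Results and Proposed Method: EA-PCA}\label{sec:main}

We first identify the local model of an image manifold and state the gap in its spectrum. We then turn the gap into an estimator, and finally prove it.

\subsection{Limiting Behavior of Eigenvalues}

For $\eps\ge0$, let
\[
\psi_\eps(t)=\E|t+\eps Z|-\E|\eps Z|.
\]
Then $\psi_0(t)=|t|$ and $\psi_\eps''=2\varphi_\eps$. For $t>0$, the derivative $\psi_\eps'(t)=\Prob(|\eps Z|<t)$ is concave. Comparing second derivatives gives
\begin{equation}\label{eq:step}
\big\|\one_{[0,t]}*\varphi_{\eps/\sqrt2}\big\|^2=\int_0^t\!\!\int_0^t\varphi_\eps(s-s')\,ds\,ds'=\psi_\eps(t),
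\end{equation}
where $\one_{[a,b]}$ means $-\one_{[b,a]}$ if $b<a$. So $\psi_\eps(t)$ is the squared distance traveled by a blurred step that is shifted by $t$. Adding up the contributions of all edges, we set
\[
V_\beta(x,z)=\frac12\int_\Gamma J^2\,\psi_{\sqrt2\beta}(v\cdot x)+\frac12\|Bz\|^2 .
\]
The following is a uniform version of the square-root law of \cite{DG,Wakin}. It is proved in Appendix \ref{app:distance}.

\begin{proposition}\label{prop:distance}
Let $y_0$ be regular and $\eta>0$. For all $y,y'$ in a neighborhood of $y_0$ and all small $\beta\ge0$,
\[
\Big|\tfrac12\|I_y^\beta-I_{y'}^\beta\|^2-V_\beta(y-y')\Big|\le\eta\,\big(V_\beta(y)+V_\beta(y')\big).
\]
\end{proposition}

\begin{definition}
An \emph{edge potential} is a function $V:\R^d\to[0,\infty)$, positive away from the origin, which is a pointwise limit of finite sums
\begin{equation}\label{eq:finite}
\sum_i\psi_{\eps_i}(\theta_i\cdot x),\qquad \eps_i>0,\quad\theta_i\in\R^d\setminus\{0\}.
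\end{equation}
We write $\mu_V$ for the probability density proportional to $e^{-V}$. We write $\lambda_j(V)$ for the eigenvalues of \eqref{eq:mds} with $\rho=\mu_V$ and with $V(x-x')$ in place of $\frac12\|\Phi(x)-\Phi(x')\|^2$.
\end{definition}

We have $a\psi_\eps(t)=\psi_{a\eps}(at)$ for $a>0$, and $\eps\sqrt{\pi/2}\,\psi_\eps(t)\to t^2/2$ as $\eps\to\infty$. Hence $V_\beta/r^2$ is an edge potential for all $\beta$ and $r$. These potentials play the part that the flat ball plays in \cite{Lim} and the quadratic embedding in \cite{GO}.

\begin{theorem}\label{thm:gap}
For every $d\ge1$ and every edge potential $V$ on $\R^d$,
\[
1\ge\lambda_1(V)\ge\dots\ge\lambda_d(V)\ge\frac12,\qquad \lambda_{d+1}(V)\le\frac{2\sqrt2}{e^2}<0.383 .
\]
Suppose in addition that $V(x,z)=\int|\theta\cdot x|\,d\nu(\theta)+\frac12\|Bz\|^2$ on $\R^{d_1}\times\R^{d_0}$, for a finite measure $\nu$ of compact support. Then the first $d_0$ eigenvalues equal $1$, and $\lambda_{d_0+1}(V)\le\sqrt{2/\pi}<0.798$.
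\end{theorem}

The constant $0.383$ cannot be replaced by $0.353$; see Section \ref{sec:examples}.

\subsection{Proposed Method: EA-PCA}

Algorithm \ref{alg} computes the spectrum of the weighted sample covariance and places a threshold in each of the two gaps of Theorem \ref{thm:gap}.

\begin{algorithm}[ht]
\caption{EA-PCA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a base image $I_0$, images $I_1,\dots,I_n$, a bandwidth $r$
\STATE Set $w_j=\exp(-\|I_j-I_0\|^2/2r^2)$ and $b_j=(w_j/\sum_lw_l)^{1/2}$
\STATE Form $T_{jl}=b_jb_l\|I_j-I_l\|^2/2r^2$ and $\Pi=\mathrm{Id}-bb^T$
\STATE Compute the eigenvalues $\hat\lambda_j$ of $-\Pi T\Pi$
\STATE Return $\hat d=\#\{j:\hat\lambda_j>0.44\}$ and $\hat d_0=\#\{j:\hat\lambda_j>0.9\}$
\end{algorithmic}
\end{algorithm}

The role of the number of neighbors is taken by the expected total weight $k=n\,\E w(y)$.

\begin{theorem}\label{thm:images}
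Let $y_0$ be regular. There are $r_0,\beta_0>0$ such that for all $0<r\le r_0$ and $0\le\beta\le\beta_0$,
\[
\lambda_d(\Sigma_r)\ge0.49,\qquad\lambda_{d+1}(\Sigma_r)\le0.39,\qquad \Prob(\hat d\ne d)\le Cd^2/k,
\]
where $C$ is an absolute constant. If $\beta=0$, then also $\Prob(\hat d_0\neq d_0)\le Cd^2/k$.
\end{theorem}

No relation between $r$ and $\beta$ is required. For comparison, let $R_j$ be the distance from the base image to its $j$-th nearest neighbor. The estimator of Levina and Bickel \cite{LB} with $K$ neighbors is
\[
\hat d_{\rm LB}=\Big(\frac1{K-1}\sum_{j<K}\log\frac{R_K}{R_j}\Big)^{-1}.
\]

\begin{proposition}\label{prop:LB}
Let $y_0$ be regular and $\beta=0$. If $K\to\infty$ and $K/n\to0$, then $\hat d_{\rm LB}\to 2d_1+d_0$ in probability.
\end{proposition}

Both statements are derived in Appendix \ref{app:data}.

\subsection{Proof of Theorem \ref{thm:gap}}

\paragraph{Reduction to finite sums.}
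Suppose that sums $V_n$ of the form \eqref{eq:finite}, possibly with some $\eps_i=0$, converge to $V$. They are convex, so the convergence is locally uniform and $V_n\ge c|x|-C$ for large $n$. By \eqref{eq:step}, $\sqrt{V_n}$ is subadditive, so $V_n\le C(1+|x|^2)$. By dominated convergence the operators \eqref{eq:mds} converge in norm, and so do their restrictions to even and to odd functions.

We may therefore assume that $V$ is a sum \eqref{eq:finite} in which the $\theta_i$ span $\R^d$. Let $X\sim\mu_V$ and put
\[
X_i=\theta_i\cdot X,\qquad \psi_i=\psi_{\eps_i},\qquad\delta_i=\eps_i/\sqrt2 .
\]
Let $p_i$ be the density of $X_i$ and $q_i=p_i*\varphi_{\delta_i}$. Both are even, and both are log-concave by Pr\'ekopa's theorem.

By \eqref{eq:step}, we may take $\Phi(x)=\big(\sqrt2\,\one_{[0,\theta_i\cdot x]}*\varphi_{\delta_i}\big)_i$ in $\bigoplus_iL^2(\R)$. Let $\Sigma$ be the covariance of $\Phi(X)$. Given $h=(h_i)$, set
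\[
f_i(t)=\sqrt2\int_0^th_i,\qquad g_i=f_i*\varphi_{\delta_i}.
\]
Then
\begin{equation}\label{eq:form}
\langle h,\Sigma h\rangle=\Var\Big(\sum_ig_i(X_i)\Big).
\end{equation}
Odd and even functions of $X$ are uncorrelated. Hence $\Sigma=\Sigma_{\rm odd}\oplus\Sigma_{\rm even}$, according to the parity of the $f_i$. On either block,
\[
\|h\|^2=\sum_i[f_i]^2,\qquad\text{where } [f]^2=\int_0^\infty f'(t)^2\,dt.
\]
This is the analogue of the splitting into tangential and normal blocks in \cite{GO}, except that both blocks now have infinite rank.

\paragraph{The lower bound.}
For $u\in\R^d$, let $S_u=\partial_uV(X)$ and $u_i=\theta_i\cdot u$. The $S_u$ form a $d$-dimensional space of centered random variables. Integrating by parts,
\[
\E S_u^2=\E\,\partial_u^2V(X)=2\sum_iu_i^2\,(q_i*\varphi_{\delta_i})(0)\le2\sum_iu_i^2q_i(0),
\]
and
\[
\|\E[S_u\Phi(X)]\|^2=\|\E\,\partial_u\Phi(X)\|^2=2\sum_iu_i^2\int q_i^2 .
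\]
Log-concavity gives $q_i(t)^2\ge q_i(0)q_i(2t)$, so $\int q_i^2\ge q_i(0)/2$. The operator $Q:F\mapsto\Cov(F,\Phi(X))$ thus satisfies $\|QS_u\|^2\ge\frac12\E S_u^2$. Since $\Sigma=QQ^*$, we obtain $\lambda_d\ge1/2$.

\paragraph{A mixture of Gaussians.}
We have
\[
|t|=\int_0^\infty\big(1-e^{-at^2/2}\big)\frac{da}{\sqrt{2\pi}\,a^{3/2}},\qquad
\E e^{-a(t+\eps Z)^2/2}=\frac{1}{\sqrt{1+a\eps^2}}\exp\Big(-\frac{at^2}{2(1+a\eps^2)}\Big).
\]
So for each $\eps\geq0$, $\psi_\eps(t)=\int(1-e^{-at^2/2})\,dm_\eps(a)$ for a positive measure $m_\eps$ of infinite mass. By the L\'evy--Khinchine formula, there is a probability measure $P_i$ on $(0,\infty)$ with $e^{-\psi_i(t)}=\int e^{-st^2/2}\,dP_i(s)$.

Let $(X,s)$ have law proportional to
\[
e^{-x^TAx/2}\,dx\prod_idP_i(s_i),\qquad A=\sum_is_i\theta_i\theta_i^T,
\]
so that $X\sim\mu_V$. Write $\sigma_i^2=\theta_i^TA^{-1}\theta_i$. We use four properties of this law.
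\begin{enumerate}
\item[(a)] Given $s$, the vector $X$ is Gaussian with covariance $A^{-1}$. In particular, $p_i=\E\varphi_{\sigma_i}$.
\item[(b)] Given $X$, the $s_i$ are independent, and $\E[s_i\mid X]=\psi_i'(X_i)/X_i$.
\item[(c)] We have $\sigma_i^{-2}=\min\{x^TAx:\theta_i\cdot x=1\}$. Hence $\sigma_i$ is nonincreasing in every $s_j$, and $\sigma_i^{-2}-s_i$ does not depend on $s_i$.
\item[(d)] Nondecreasing functions of $\sigma_i$ and of $\sigma_j$ are nonnegatively correlated. The same holds for nondecreasing functions of $|X_i|$ and of $|X_j|$.
\end{enumerate}
Only (d) needs proof. The law of $s$ has density proportional to $(\det A)^{-1/2}$ with respect to a product measure, and
\[
\partial_{s_i}\partial_{s_j}\log(\det A)^{-1/2}=\tfrac12(\theta_i^TA^{-1}\theta_j)^2\ge0.
\]
The FKG inequality \cite{KR} states that under such a log-supermodular density, any two coordinatewise nonincreasing functions are nonnegatively correlated. With (c), this gives the first claim.

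For the second claim, condition on $s$. The conditional means are nondecreasing in $\sigma_i$ and $\sigma_j$, so the first claim applies to them. The conditional covariance is nonnegative by \v Sid\'ak's inequality \cite{Sidak}, which states that the events $\{|X_i|\le a\}$ and $\{|X_j|\le b\}$ are nonnegatively correlated for a centered Gaussian pair.

\paragraph{The odd block.}

\begin{proposition}\label{prop:odd}
Let $V$ be a finite sum as above, with $\eps_i\ge0$. For all odd measurable functions $g_i$,
\[
\E\Big(\sum_ig_i(X_i)\Big)^2\le\sum_i\int_\R g_i(t)^2\,\frac{-p_i'(t)}{\psi_i'(t)}\,dt .
\]
\end{proposition}

Equality holds whenever the $\theta_i$ are linearly independent. For every $V$, it also holds when $\sum_ig_i(X_i)$ is the score $S_u$, with $g_i=u_i\psi_i'$.

\begin{proof}
By Fatou's lemma, we may assume that each $g_i$ is bounded with compact support in $\R\setminus\{0\}$. Put
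\[
b_i(t)=\frac{t\,g_i(t)}{\psi_i'(t)},\qquad F=\sum_is_ib_i(X_i).
\]
By (b), $\E[F\mid X]=\sum_ig_i(X_i)$, and
\begin{equation}\label{eq:odd1}
\E\Big(\sum_ig_i(X_i)\Big)^2=\E F^2-\sum_i\E\big[b_i(X_i)^2\Var(s_i\mid X)\big].
\end{equation}

Now condition on $s$, and let $\rho_{ij}$ be the correlation of $X_i$ and $X_j$. The matrix
\[
P_{ij}=\sqrt{s_is_j}\,\theta_i^TA^{-1}\theta_j=\sqrt{s_is_j}\,\sigma_i\sigma_j\rho_{ij}
\]
is an orthogonal projection. The Schur product theorem, applied to $\mathrm{Id}-P$, shows that $(P_{ij}\rho_{ij}^{\,l-1})\preceq\mathrm{Id}$ for all $l\ge1$. Let $c_{il}$ be the coefficients of $b_i(\sigma_iZ)$ in the orthonormal Hermite basis. Since $b_i$ is odd, $c_{i0}=0$. Mehler's formula gives
\begin{equation}\label{eq:odd2}
\E[F^2\mid s]=\sum_{l\ge1}\sum_{i,j}s_is_jc_{il}c_{jl}\rho_{ij}^{\,l}\le\sum_{l\ge1}\sum_i\frac{s_ic_{il}^2}{\sigma_i^2}=\sum_i\frac{s_i}{\sigma_i^2}\,\E[b_i(X_i)^2\mid s].
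\end{equation}
This step is the variance form of the Gaussian Brascamp--Lieb inequality; compare \cite{CC}.

By (b) and (c),
\[
\E[s_i\sigma_i^{-2}\mid X]=\Var(s_i\mid X)+\E[s_i\mid X]\,\E[\sigma_i^{-2}\mid X].
\]
When we insert \eqref{eq:odd2} into \eqref{eq:odd1}, the conditional variances therefore cancel. What remains is
\[
\sum_i\E\Big[b_i(X_i)^2\,\frac{\psi_i'(X_i)}{X_i\sigma_i^2}\Big]=\sum_i\int\frac{g_i(t)^2}{\psi_i'(t)}\,\E\Big[\frac t{\sigma_i^2}\varphi_{\sigma_i}(t)\Big]dt .
\]
By (a), the last expectation is $-p_i'(t)$.
\end{proof}

The next lemma, proved in Appendix \ref{app:odd}, says that most of this bound comes from the linear part of each $g_i$.

\begin{lemma}\label{lem:linear}
For each $i$ there is a bounded linear functional $a_i$ such that, for odd $f$ and $g=f*\varphi_{\delta_i}$,
\[
\int_\R\big(g(t)-a_i(f)\,t\big)^2\,\frac{-p_i'(t)}{\psi_i'(t)}\,dt\le\frac{2\sqrt2}{e^2}\,[f]^2 .
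\]
\end{lemma}

The equation $\sum_ia_i(f_i)\theta_i=0$ defines a subspace of codimension at most $d$. On it, subtracting $a_i(f_i)t$ from each $g_i$ leaves $\sum_ig_i(X_i)$ unchanged. By Proposition \ref{prop:odd}, Lemma \ref{lem:linear}, and the min-max principle,
\begin{equation}\label{eq:oddbound}
\lambda_{d+1}(\Sigma_{\rm odd})\le2\sqrt2/e^2 .
\end{equation}

To bound the largest eigenvalue, apply Cauchy--Schwarz and \eqref{eq:step} to $2g_i(t)=g_i(t)-g_i(-t)$. This gives
\[
g_i(t)^2\le\tfrac12\psi_i(2t)[f_i]^2\le t\psi_i'(t)[f_i]^2,
\]
where the second inequality uses the concavity of $\psi_i'$. Since $\int-tp_i'=1$, Proposition \ref{prop:odd} yields $\|\Sigma_{\rm odd}\|\le1$.

\paragraph{The even block.}
Even functions have nonzero conditional means given $s$, so the previous argument does not apply. We use positive correlation instead, through the following form of the Schur test.

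\begin{lemma}\label{lem:schur}
Let $\xi_i$ be positive random variables with $c_{ij}(t,t')=\Cov(\one_{\xi_i>t},\one_{\xi_j>t'})\ge0$ for all $i,j,t,t'$. Let $\gamma_i$ and $\omega$ be locally absolutely continuous, with $\omega'>0$, $\gamma_i(\xi_i)\in L^2$, and $\omega(\xi_i)\in L^1$. Then
\[
\Var\Big(\sum_i\gamma_i(\xi_i)\Big)\le\sum_i\int_0^\infty\frac{\gamma_i'(t)^2}{\omega'(t)}\Cov\Big(\one_{\xi_i>t},\sum_j\omega(\xi_j)\Big)dt .
\]
\end{lemma}

\begin{proof}
By Hoeffding's identity, the variance is $\sum_{i,j}\iint\gamma_i'(t)\gamma_j'(t')c_{ij}(t,t')\,dt\,dt'$. Bound $2|\gamma_i'(t)\gamma_j'(t')|$ by $\gamma_i'(t)^2\omega'(t')/\omega'(t)+\gamma_j'(t')^2\omega'(t)/\omega'(t')$, and apply the identity again.
\end{proof}

We also need one fact about Gaussian pairs, proved in Appendix \ref{app:gauss}. Put $\kappa=\sqrt{7/48}$.

\begin{lemma}\label{lem:gauss}
Let $(Z,Z')$ be a Gaussian pair with correlation $\rho$, and let $H(\rho)=\Cov(\log|Z|,|Z'|)$. For even $f$ and $\tilde f$,
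\[
|\Cov(f(Z),\tilde f(Z'))|\le\kappa\,[f]\,[\tilde f]\,H(\rho).
\]
\end{lemma}

\begin{proposition}\label{prop:even}
For even $f_i$ and $g_i=f_i*\varphi_{\delta_i}$, we have $\Var\big(\sum_ig_i(X_i)\big)\le\kappa\sum_i[f_i]^2$.
\end{proposition}

\begin{proof}
Let $\ell_i(t)=\E\log|t+\delta_iZ|$, and set
\[
G=\sum_ig_i(X_i),\qquad L_i=\ell_i(X_i),\qquad W=\sum_j\psi_{\delta_j}(X_j).
\]
We will show that
\begin{equation}\label{eq:even}
\Var G\le\kappa\sum_i[f_i]^2\Cov(L_i,W)\qquad\text{and}\qquad\Cov(L_i,W)\le1 .
\end{equation}
For the first inequality, we bound the two terms of $\Var G=\E\Var(G\mid s)+\Var\E[G\mid s]$ separately.

Put $\tau_i=(\sigma_i^2+\delta_i^2)^{1/2}$ and $\tilde\rho_{ij}=\theta_i^TA^{-1}\theta_j/(\tau_i\tau_j)$. Convolution amounts to adding independent Gaussian noise. So, given $s$, the covariance of $g_i(X_i)$ and $g_j(X_j)$ equals that of $f_i(\tau_iZ)$ and $f_j(\tau_jZ')$ at correlation $\tilde\rho_{ij}$, even when $i=j$. In the same way, $\Cov(L_i,W\mid s)=\sum_j\tau_jH(\tilde\rho_{ij})$. Since $[f(\tau\,\cdot)]^2=\tau[f]^2$, Lemma \ref{lem:gauss} and the AM--GM inequality give
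\begin{equation}\label{eq:even1}
\Var(G\mid s)\le\kappa\sum_{i,j}\sqrt{\tau_i\tau_j}\,[f_i][f_j]H(\tilde\rho_{ij})\le\kappa\sum_i[f_i]^2\Cov(L_i,W\mid s).
\end{equation}

Next, $\E[G\mid s]=\sum_i\gamma_i(\tau_i)$, where $\gamma_i(t)=\E f_i(tZ)$. By Cauchy--Schwarz,
\[
\gamma_i'(t)^2=\Big(2\int_0^\infty f_i'(tu)\,u\varphi(u)\,du\Big)^2\le\frac{[f_i]^2}{2\sqrt\pi\,t}.
\]
Up to additive constants, $\E[L_i\mid s]=\log\tau_i$ and $\E[W\mid s]=\sqrt{2/\pi}\sum_j\tau_j$. By (d), Lemma \ref{lem:schur} applies to the $\tau_i$ with $\omega(t)=t$. It gives
\begin{equation}\label{eq:even2}
\Var\E[G\mid s]\le\sum_i\frac{[f_i]^2}{2\sqrt\pi}\Cov\Big(\log\tau_i,\sum_j\tau_j\Big)=\frac1{\sqrt8}\sum_i[f_i]^2\Cov\big(\E[L_i\mid s],\E[W\mid s]\big).
\end{equation}
These covariances are nonnegative, and $1/\sqrt8<\kappa$. Adding \eqref{eq:even2} to the expectation of \eqref{eq:even1} proves the first half of \eqref{eq:even}.

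For the second half, we compare $W$ with $X\cdot\nabla V(X)=\sum_jX_j\psi_j'(X_j)$. The even function $t\psi_j'(t)-\psi_{\delta_j}(t)$ is nondecreasing for $t>0$. Indeed, its derivative is $\psi_j'(t)+t\psi_j''(t)-\psi_j'(\sqrt2\,t)$, which is nonnegative by the concavity of $\psi_j'$. The function $\ell_i$ is also even and nondecreasing for $t>0$. By (d) and an integration by parts,
\[
\Cov(L_i,W)\le\Cov\big(L_i,X\cdot\nabla V(X)\big)=\E[X_i\ell_i'(X_i)].
\]
Given $s$, the mean of $X_i\ell_i'(X_i)$ is $\sigma_i\,\partial_{\sigma_i}\log\tau_i=\sigma_i^2/\tau_i^2$, which is at most 1.
\end{proof}

\paragraph{End of the proof.}
By \eqref{eq:form}, we now have $\|\Sigma_{\rm even}\|\le\kappa=0.3818\ldots$, which is less than $2\sqrt2/e^2=0.3827\ldots$. Together with the bounds on the odd block and the lower bound, this proves the first statement of the theorem.

In the second statement, $\mu_V$ is a product measure, and the covariance splits accordingly. The Gaussian factor contributes the eigenvalue 1 exactly $d_0$ times. For the other factor, it remains to show that $\|\Sigma_{\rm odd}\|\le\sqrt{2/\pi}$ for finite sums with all $\eps_i=0$. By Proposition \ref{prop:odd}, it is enough to prove
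\[
\int f^2|p_i'|\le\sqrt{2/\pi}\,[f]^2\qquad\text{for odd }f.
\]
By (a) and scaling, we may replace $p_i$ by $\varphi$. The left side is then $\E[f(Y)^2/Y]$, where $Y$ has density $2t^2\varphi(t)$ on $(0,\infty)$. Let $Y'$ be an independent copy of $Y$. As a quadratic form in $f'\in L^2(0,\infty)$, the left side has squared Hilbert--Schmidt norm
\[
\E\frac{\min(Y,Y')}{\max(Y,Y')}=\frac{\int_0^{\pi/4}\sin^3\alpha\cos\alpha\,d\alpha}{\int_0^{\pi/4}\sin^2\alpha\cos^2\alpha\,d\alpha}=\frac2\pi .
\]
This completes the proof of Theorem \ref{thm:gap}. \qed

\section{Examples}\label{sec:examples}

The examples below are worked analytically. We report no numerical experiments.

\subsection{A Rotating Half-Disk}

Let $I_y$ be the indicator of half of the unit disk, rotated by a uniformly random angle $y$. Then $\|I_y-I_{y'}\|^2$ is the angle between $y$ and $y'$, so the squared distance from the base image is uniform on $[0,\pi]$.

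By Archimedes' theorem, the same law arises on a round 2-sphere of diameter $\sqrt\pi$. The distances from the base point thus have the same joint law on a curve and on a surface, for every $n$. No recalibration of an estimator that uses only these distances can be correct on both.

The local spectrum does tell them apart. The limiting potential is $V(t)=|t|$, up to a change of scale. Its eigenfunctions solve $\lambda f''=-e^{-|t|}f$ with $f'(\pm\infty)=0$. On each half-line they are multiples of the Bessel function $J_0(2e^{-|t|/2}/\sqrt\lambda)$. The eigenvalues are therefore $4/j^2$, where $j$ runs over the positive zeros of $J_0$ (odd block) and $J_1$ (even block):
\[
0.692,\quad0.272,\quad0.131,\quad0.081,\quad\dots
\]
EA-PCA returns 1. On the sphere the limiting spectrum is $(1,1,0)$, and it returns 2.

\subsection{Many Parameters}

Take $V(x)=|x|$ on $\R^d$, which is $\int|\theta\cdot x|\,d\nu$ for a uniform measure $\nu$ on the unit sphere. Let $p$ be the density of a coordinate $X_1$. The variable $V(X)$ has a Gamma law with mean and variance $d$. In particular, $\nu$ has mass $d/\E|X_1|$.

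Differentiating under dilations shows that each component of $\Cov(V(X),\Phi(X))$ is the function $\sqrt2\,tp(t)$. Testing with the even function $V$ gives
\[
\lambda_{d+1}(V)\ge\|\Sigma_{\rm even}\|\ge\frac{2\int t^2p(t)^2\,dt}{\E|X_1|}.
\]
The right side is invariant under rescaling of $X_1$. The log-concave density of $X_1/\sqrt d$ converges to $\varphi$ as $d\to\infty$, so
\[
\liminf_{d\to\infty}\lambda_{d+1}(V)\ge1/\sqrt8>0.353.
\]
The bound on $\lambda_{d+1}$ in Theorem \ref{thm:gap} is thus within $0.03$ of the best possible.

\subsection{Some Standard Benchmarks}

Suppose that the simulated data of \cite{GO} are idealized as sharp images with regular base points. The two families of airplane photographs have $(d_1,d_0)=(1,0)$ and $(3,0)$. EA-PCA then converges to 1 and 3, while $\hat d_{\rm LB}$ converges to 2 and 6.

The Isomap faces have two angles of pose and one of lighting. If the lighting moves no sharp shadow, then $(d_1,d_0)=(2,1)$. The limits are 3 for EA-PCA and 5 for $\hat d_{\rm LB}$. The value of about 4.3 reported in \cite{LB} lies between 3 and 5, although those images are too few and too coarse to test a limit theorem.

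\section{Conclusion}\label{sec:conclusion}

Local PCA does not need a tangent plane. On image manifolds with moving edges, the trailing eigenvalues never become negligible, but they stay below a universal constant and the leading $d$ stay above a larger one. A single threshold recovers the number of parameters for sharp images, for smooth ones, and for the transition between them.

The results have limits. The thresholds are universal, but $r_0$ and $\beta_0$ depend on the scene, and the usual curse of dimensionality remains: for sharp images, $k$ is of order $nr^{2d_1+d_0}$. We have modeled finite resolution by Gaussian blur and have not treated a pixel grid. The proof also uses Gaussian weights in an essential way, and we do not know whether a uniform gap holds for the unweighted balls of \cite{Lim,GO}.

Finally, the lower bound $1/2$ is probably not sharp. We conjecture that the worst case is a single sharp edge, so that $\lambda_d(V)\ge0.691$ for every edge potential.

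\appendix
\section{Integral Computations}\label{sec:appendix}

\subsection{Gaussian Pairs}\label{app:gauss}

We prove Lemma \ref{lem:gauss}. In this subsection, $j$ and $l$ run over the even integers that are at least 2. By Mehler's formula and integration by parts,
\[
\Cov(f(Z),\tilde f(Z'))=\sum_j\frac{\rho^j}{j!}\,\langle f',\varphi^{(j-1)}\rangle\,\langle\tilde f',\varphi^{(j-1)}\rangle .
\]
We have $\|f'\|_{L^2(\R)}^2=2[f]^2$, and Plancherel's theorem gives
\[
|\langle\varphi^{(j-1)},\varphi^{(l-1)}\rangle|=\frac1{2\pi}\,\Gamma\Big(\frac{j+l-1}2\Big).
\]
We bound the bilinear form by its Hilbert--Schmidt norm, using $\sum_{j+l=n}1/(j!\,l!)=(2^{n-1}-2)/n!$. The result is
\[
\Cov(f(Z),\tilde f(Z'))^2\le\frac{[f]^2[\tilde f]^2}\pi\sum_{n=4,6,\dots}a_n\rho^n,\qquad a_n=\frac{((n-3)!!)^2}{n!}\,\big(2-2^{3-n}\big).
\]

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Integration by parts and their recurrence give
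\begin{align*}
\E\big[|Z|\,\mathrm{He}_j(Z)\big]&=2\varphi(0)\,\mathrm{He}_{j-2}(0)=(-1)^{j/2-1}\sqrt{2/\pi}\,(j-3)!!,\\
\E\big[\log|Z|\,\mathrm{He}_j(Z)\big]&=\E\big[\mathrm{He}_{j-1}(Z)/Z\big]=(-1)^{j/2-1}(j-2)!! .
\end{align*}
Therefore $H(\rho)=\sqrt{2/\pi}\sum_j\rho^j/(j(j-1))\ge0$, and
\[
H(\rho)^2=\frac2\pi\sum_{n=4,6,\dots}b_n\rho^n,\qquad b_n=\sum_{j+l=n}\frac1{j(j-1)\,l(l-1)} .
\]
It now suffices to show that $a_n/b_n\le7/24$ for all $n$.

For $n=4,6,8$, the ratios are $1/4$, $9/32$, and $2025/7424$. For $n\ge10$, keeping only the terms in which $j$ or $l$ is 2 or 4 gives $b_n\ge\frac7{6(n-2)(n-3)}$. Hence
\[
\frac{a_n}{b_n}\le\frac{12}7c_n,\qquad c_n=\frac{((n-3)!!)^2(n-2)(n-3)}{n!}.
\]
We have
\[
\frac{c_{n+2}}{c_n}=\frac{n(n-1)^3}{(n+1)(n+2)(n-2)(n-3)}<1\qquad(n\ge10),
\]
because the denominator exceeds the numerator by $n(n-1)(n-9)+12$. Since $c_{10}=49/288$, we conclude that $a_n/b_n\le7/24$. \qed

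\subsection{Removing the Linear Part}\label{app:odd}

We prove Lemma \ref{lem:linear}, dropping the index $i$. Let $Y$ have density $-2uq'(u)$ on $(0,\infty)$. Define
\[
a(f)=\frac{\E f(Y)}{\E Y},\qquad \tilde f(u)=f(u)-a(f)u.
\]
The functional $a$ is bounded because $f(u)^2\le u[f]^2$ for $u>0$.

We first remove the blur. For $t,u>0$, let $K(t,u)=\varphi_\delta(t-u)-\varphi_\delta(t+u)\ge0$. On odd functions, convolution with $\varphi_\delta$ is integration against $K$ over $(0,\infty)$. Thus
\[
g(t)-a(f)t=\int_0^\infty K(t,u)\tilde f(u)\,du,\qquad q'(u)=\int_0^\infty K(t,u)p'(t)\,dt .
\]
By the concavity of $\psi'$, we also have $\int_0^\infty K(t,u)\,du=\psi'(\sqrt2\,t)\le\sqrt2\,\psi'(t)$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:A1}
\int_\R\big(g(t)-a(f)t\big)^2\,\frac{-p'(t)}{\psi'(t)}\,dt\le2\sqrt2\int_0^\infty\tilde f^2\,(-q')=\sqrt2\;\E\frac{\tilde f(Y)^2}Y .
\end{equation}

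Next let $\gamma(u)=f(u)/u$. Since $f(u)^2/u\to0$ at both $0$ and $\infty$,
\[
\int_0^\infty u^2\gamma'(u)^2\,du=\int_0^\infty\big(f'^2-(f^2/u)'\big)\,du=[f]^2 .
\]
Let $Y^*$ have the size-biased law of $Y$. Then $\E[\tilde f(Y)^2/Y]=\E Y\cdot\Var\gamma(Y^*)$. Moreover,
\[
\E Y\cdot\Cov(\one_{Y^*>u},-1/Y^*)=\Prob(Y^*>u)-\Prob(Y>u)\le\E(Y/\E Y-1)_+ .
\]
Lemma \ref{lem:schur}, applied to the single variable $Y^*$ with $\omega(u)=-1/u$, yields
\begin{equation}\label{eq:A2}
\E\frac{\tilde f(Y)^2}Y\le\E(Y/\E Y-1)_+\,[f]^2 .
\end{equation}

It remains to bound the factor $\E(Y/\E Y-1)_+$, which is invariant under scaling. Let $S(u)=2\int_u^\infty q$. This function is log-concave, with $S(0)=1$, and we scale so that $\int_0^\infty S=1$. Integrating by parts gives $\Prob(Y>u)=S(u)-uS'(u)$ and $\E Y=2$. Writing $c=S(2)$, we obtain
\[
\E(Y/2-1)_+=c+\int_2^\infty S .
\]
Log-concavity gives $S(2+u)\le cS(u)$ for $u\ge0$, and $S(u)\ge c^{u/2}$ for $0\le u\le2$. Hence
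\[
\E(Y/2-1)_+\le\min\Big\{2c,\;c+1-\int_0^2c^{u/2}\,du\Big\}.
\]
The first entry increases with $c$. The second is nonincreasing on $(0,1]$, since its derivative is at most $1-\int_0^2(u/2)\,du=0$. Both equal $2e^{-2}$ at $c=e^{-2}$, so the minimum is at most $2e^{-2}$. With \eqref{eq:A1} and \eqref{eq:A2}, this proves the lemma. \qed

\subsection{Distances Between Nearby Images}\label{app:distance}

We prove Proposition \ref{prop:distance}. It suffices to consider sequences with $y=(x,z)\to0$, $y'=(x',z')\to0$, and $\beta\to0$, and we may pass to subsequences freely. Put
\[
h=|x|+|x'|,\qquad \zeta=|z|+|z'|,\qquad\alpha=\min(1,h/\beta),\qquad\eps=\sqrt2\beta,
\]
with $\alpha=1$ if $\beta=0$. Since $\psi_\eps(t)\asymp|t|\min(1,|t|/\eps)$, regularity gives
\[
V_\beta(y)+V_\beta(y')\asymp h\alpha+\zeta^2.
\]
We may therefore discard errors that are $o(h\alpha+\zeta^2)$. These include $h^2$ and $h\zeta$.

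Let $D(u)=a_{S(x,u)}(0,0,u)-a_{S(x',u)}(0,0,u)$. By Taylor's theorem and dominated convergence,
\[
I_y-I_{y'}=D+B(z-z')+O(h)+o(\zeta)\quad\text{in }L^2 .
\]
The function $D$ is bounded and is supported in a strip $\mathcal S$ of width $O(h)$ around a compact part of $\Gamma$. After blurring, the inner product of the two main terms is at most $\|D\|_1\|B(z-z')\|_\infty=O(h\zeta)$. Blurring changes $\|B(z-z')\|^2$ by $o(\zeta^2)$. So it remains to prove, for $h>0$, that
\begin{equation}\label{eq:A3}
\|D*\varphi_\beta\|^2=\int_\Gamma J^2\,\psi_\eps\big(v\cdot(x-x')\big)+o(h\alpha).
\end{equation}

We have $\one_{\mathcal S}*\varphi_\beta\le C\alpha$. By Cauchy--Schwarz,
\begin{equation}\label{eq:A4}
\|F*\varphi_\beta\|^2\le C\alpha\|F\|^2\qquad\text{for all $F$ supported in }\mathcal S .
\end{equation}
Let $\chi$ be a smooth cutoff that vanishes near the intersections of the edges. These intersections have zero surface measure, so we can choose $\chi$ to make both $\limsup\|(1-\chi)D\|^2/h$ and $\int_\Gamma(1-\chi^2)J^2$ arbitrarily small. By \eqref{eq:A4}, it is then enough to prove \eqref{eq:A3} with $\chi D$ and $\chi J$ in place of $D$ and $J$.

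Use normal coordinates $(w,t)$, where $w\in\Gamma$ and $t$ is the signed distance. At the parameter $x$, the edge is given by $t=v(w)\cdot x+O(h^2)$. Hence $\chi D$ differs from
\[
D_0(w,t)=(\chi J)(w)\,\one_{[v(w)\cdot x,\;v(w)\cdot x']}(t)
\]
by a function of squared norm $O(h^2)$. By \eqref{eq:A4} again, we may replace $\chi D$ by $D_0$. There are two cases.

Suppose that $\beta/h\to0$. The functions $D_0$ are uniformly bounded in sup norm and in total variation, so $\|D_0*\varphi_\beta-D_0\|^2=O(\beta)=o(h)$. Also,
\[
\|D_0\|^2=\int_\Gamma(\chi J)^2|v\cdot(x-x')|+O(h^2).
\]
Since $\psi_\eps(t)=|t|+O(\eps)$, we obtain \eqref{eq:A3}.

Otherwise, we may assume that $h/\eps\to c\in[0,\infty)$, $x/h\to\xi$, and $x'/h\to\xi'$. Write
\[
\|D_0*\varphi_\beta\|^2=\iint D_0(u)D_0(u')\,\varphi_\eps(u-u')\,du\,du'.
\]
Rescale both normal variables by $h$, and rescale the tangential displacement from $w$ to $w'$ by $\eps$. The tangential Gaussian integrates to 1 in the limit, so dominated convergence gives
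\[
\frac\eps{h^2}\|D_0*\varphi_\beta\|^2\to\int_\Gamma(\chi J)^2\int_{v\cdot\xi}^{v\cdot\xi'}\!\!\int_{v\cdot\xi}^{v\cdot\xi'}\varphi\big(c(t-t')\big)\,dt\,dt' .
\]
By \eqref{eq:step}, $\frac\eps{h^2}\int_\Gamma(\chi J)^2\psi_\eps(v\cdot(x-x'))$ has the same limit. Since $h^2/\eps\asymp h\alpha$, this proves \eqref{eq:A3}. \qed

\subsection{From the Calibration to the Data}\label{app:data}

\begin{proof}[Proof of Theorem \ref{thm:images}]
Fix a small $\eta>0$, and let $U$ be a neighborhood given by Proposition \ref{prop:distance}. Shrink $U$ so that the sampling density $\rho$ satisfies $|\rho/\rho(0)-1|\le\eta$ on it.

By compactness and injectivity, $\|I_y^\beta-I_{y_0}^\beta\|$ is bounded below off $U$, uniformly for small $\beta$. The weights there are at most $e^{-c/r^2}$, whereas $\E w\ge cr^{2d}$. Discarding the complement of $U$ thus changes the weighted first and second moments by $o(1)$ as $r\to0$.

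Let $V=V_\beta/r^2$, and take $r$ so small that $V\ge1/\eta$ on $\R^d\setminus U$. The weighted law on $U$ has density proportional to $F\mu_V$, where
\[
F=\one_U\,\frac{\rho}{\rho(0)}\,we^{V}.
\]
Proposition \ref{prop:distance} with $y'=0$ gives $|\sqrt F-1|\le C\eta e^{V/8}$ on all of $\R^d$. Convexity gives $V(2y)\ge2V(y)$, and so $\int e^{V/2}\mu_V\le2^d$. Finally, $V(y-y')\le2V(y)+2V(y')$.

These three bounds and Proposition \ref{prop:distance} show that the quantity \eqref{eq:weyl} is at most $C_d\eta$. Hence
\[
\sup_j\big|\lambda_j(\Sigma_r)-\lambda_j(V_\beta/r^2)\big|\to0\qquad\text{as }(r,\beta)\to0 .
\]
Theorem \ref{thm:gap} now gives the stated bounds on $\Sigma_r$, together with $\|\Sigma_r\|\le2$. For $\beta=0$, it also shows that the first $d_0$ eigenvalues are at least $0.99$ and the others at most $0.81$.

It remains to control the sampling error. Let $Y_j=(I_j-I_0)/r$, and let $\bar Y$ be the weighted population mean. Since $V\le y\cdot\nabla V$, we have $\int V\mu_V\le d$. It follows that $\|\bar Y\|^2\le3d$ for small $r$ and $\beta$. For $l=0,1,2$, put
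\[
M_l=\frac1k\sum_jw_j(Y_j-\bar Y)^{\otimes l}.
\]
The means of $M_0$, $M_1$, and $M_2$ are $1$, $0$, and $\Sigma_r$. Their variances, in Hilbert--Schmidt norm, are at most
\[
\frac1k\sup_Ye^{-\|Y\|^2/2}\|Y-\bar Y\|^{2l}\le\frac{Cd^2}k .
\]
The $\hat\lambda_j$ are the eigenvalues of $M_2/M_0-(M_1/M_0)^{\otimes2}$. By Chebyshev's inequality, this operator is within $0.04$ of $\Sigma_r$ with probability at least $1-Cd^2/k$. On that event, the counts are as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Let $d_*=2d_1+d_0$. Since $V_0(t^2x,tz)=t^2V_0(x,z)$, Proposition \ref{prop:distance} and injectivity give
\[
\Prob(\|I_y-I_{y_0}\|\le t)\sim ct^{d_*}\qquad\text{as }t\to0,
\]
for some $c>0$. Use the quantile function to represent the $R_j$ through uniform order statistics $U_{(j)}$. As $K/n\to0$, we get
\[
\log\frac{R_K}{R_j}=\frac1{d_*}\log\frac{U_{(K)}}{U_{(j)}}+o(1)
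\]
in probability, uniformly in $j<K$. Up to their order, the logarithms on the right are $K-1$ independent standard exponential variables. The law of large numbers completes the proof.
\end{proof}

\end{document}
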